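# Importance Weighting without Overlap: Continuous Target Shift beyond the Source Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance weighting for target shift is normally justified by overlap: every response value in the testing domain must also occur in the source. Kim et al. (2024) left open how to do regression when overlap fails. We answer this question when the feature distribution depends analytically on the response. Although no density ratio exists, a regularized solution of the weight equation, with its negative values kept, can learn to predict responses that were never observed. Up to logarithms, its excess risk is at most $N^{1-h}$ times the minimax risk of adapting to mild shifts *inside* the source support. Here $N$ is an effective sample size and $h\in(0,1)$ is a harmonic measure that decreases with the distance to the new responses. The estimator needs no knowledge of $h$ or of the target support, and we assume no completeness or source condition. The factor is sharp. An in-support rate $N^{-\theta}$ gives the out-of-support minimax rate $N^{-(\theta+h-1)}$ when $\theta+h>1$, and identification can fail when $\theta+h<1$. For unknown analytic exponential families, the rate is nearly parametric at every fixed distance from the source support.

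## 1 Introduction

Consider predicting a real response $y$ from features $\mathbf x$, given labeled data from a source domain and unlabeled data from a testing domain. Under *target shift*, the domains share the law of $\mathbf x$ given $y$ but have different laws of $y$. The usual remedy weights the source sample by $\omega(y)=p_t(y)/p_s(y)$. For continuous $y$, the ReTaSA method of Kim et al. (2024) estimates $\omega$ by Tikhonov regularization of an integral equation.

This presupposes that the source contains the responses we want to predict. A severity score may instead be learned at a clinic with only mild cases and then used in a hospital with much sicker patients. The ratio $\omega$ is then undefined. Moreover, any nonnegative reweighting gives a regression function whose values stay in the source range. Kim et al. name this out-of-distribution setting as a question for future research.

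We show that their regularization principle already addresses it, because Tikhonov weights are allowed to be negative. The weights need not converge, but the weighted predictor can. Its error is controlled by how well one could adapt to shifts that do satisfy overlap.

**Related Work.** Zhang et al. (2013) and Nguyen et al. (2016) estimate continuous weights by distribution matching. Kim et al. (2024) prove consistency under completeness and a source condition. Later rates are due to Yi et al. (2025) for spline weights and Liu & Guo (2026) for spectral methods. Gogolashvili (2022) studies regression with known weights. All of these works assume overlap. Negative weights are commonly excluded or clipped (Lipton et al., 2018; Yi et al., 2025; Liu & Guo, 2026). Open set label shift (Garg et al., 2022) allows a new class but does not assign it a numerical value.

Extrapolation by signed weights has precedents in species sampling (Good & Toulmin, 1956) and synthetic control (Ben-Michael et al., 2021). Other extrapolation results concern truncated densities (Daskalakis et al., 2021), polynomial models (Kalavasis et al., 2024), and treatment effects (arXiv:2612.45279). The exponent $h$ is the classical exponent of analytic continuation. We take it, and the use of truncated Chebyshev series, from Demanet & Townsend (2019) and Trefethen (2020). In their setting the point of extrapolation is given. Here the new responses are latent and must be recovered from a mixture, which analyticity alone does not make possible.

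**Our Contributions.**

1. We bound the out-of-support risk of one adaptive reweighting estimator by $N^{1-h}$ times the in-support minimax risk of the same source distribution (Theorem 1). In particular, fast enough in-support adaptation forces the target law to be identified (Corollary 1).
2. We prove that the factor is optimal for every polynomial in-support rate, and locate the distance at which identification can be lost (Theorem 2).
3. When the domain of analyticity and the range of responses are known, we find the local minimax rate at each analytic model, including those with slow in-support rates (Theorem 3).

## 2 The Integral Equation without Overlap

Source responses have a density $p_s$ on $S=[-1,1]$. Testing responses have an arbitrary law $\pi_t$ on a compact interval $I\supsetneq S$. This law may be discrete and may give no mass to $S$. In both domains, $\mathbf x$ given $y\in I$ has density $k_y$ with respect to a known probability measure $\mu$. We call $k$ the *channel*. We observe independent source pairs $(\mathbf x_i,y_i)_{i\le n}$ and testing features $(\mathbf x_i)_{n<i\le n+m}$.

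**Operator Notations.** The norm $\|\cdot\|$ is that of $L^2(\mu)$ for functions of $\mathbf x$, and that of $L^2(S,dy)$ for functions of $y$. For a signed measure $\nu$ on $I$, write $|\nu|$ for its total variation norm, $\nu(g)=\int g\,d\nu$, and $y\nu$ for the measure $y\,\nu(dy)$. The unit mass at $y$ is $[y]$. Define
$$K\nu=\int k_y\,\nu(dy),\qquad T\varphi=K(\varphi p_s),\qquad q=K\pi_t .$$
Under a response law $\pi$, the regression function is $f_\pi=K(y\pi)/K\pi$. The excess squared risk in the testing domain is
$$\mathcal E(f)=\int(f-f_{\pi_t})^2\,q\,d\mu .$$
For $\delta=\pi-\pi'$, direct calculation gives
$$f_\pi-f_{\pi'}=\frac{K(y\delta)-f_{\pi'}K\delta}{K\pi}. \tag{1}$$

**Identifiability.** Ordinary smoothness in $y$ does not permit extrapolation. Take a smooth $\chi:I\to[0,1]$ that vanishes on $S$ and equals one on some interval. The channel $(1-\chi(y))k_y+\chi(y)k_0$ has the same source law as $k$, but all responses in that interval produce the same features. Such cutoffs exist in $C^\infty$ and in every Gevrey class of order greater than one. We therefore work with analytic channels.

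Fix a bounded, simply connected domain $D\subset\mathbb C$ that contains $I$ and is symmetric under conjugation. Let $E_r$ be the open ellipse with foci $\pm1$ and semi-axis sum $r$. By the Riemann mapping theorem, for a suitable $R>1$ there is a conformal map $u:D\to E_R$ that is real and increasing on $D\cap\mathbb R$ and satisfies $u(S)=S$. Put $D_r=u^{-1}(E_r)$.

**Definition 1.** Let $\rho\in(1,R)$ be the smallest $r$ with $I\subset\overline{D_r}$. The *extrapolation exponent* is
$$h=1-\frac{\log\rho}{\log R}\in(0,1).$$

After a reflection if necessary, the right endpoint $y_*$ of $I$ lies on $\partial D_\rho$. Then $h$ is the harmonic measure of $S$ in $D\setminus S$, seen from $y_*$. If $D=E_R$, then $\rho=y_*+(y_*^2-1)^{1/2}$.

Our benchmark is an idealized problem with overlap.

**Definition 2.** The *in-support risk* is
$$\mathcal R(N)=\inf_{\tilde f}\ \sup_{\pi_t=\omega p_s,\ 1/2\le\omega\le3/2}\mathbb E\,\mathcal E(\tilde f),$$
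where $\tilde f$ knows the source distribution exactly and observes $N$ independent draws from $q$.

The function $\mathcal R$ depends on the source distribution alone.

**Ill-posedness & Regularization.** Multiplying the equation of Kim et al. by the source feature density gives
$$T\omega=q. \tag{2}$$
Without overlap, (2) need not have a solution. However, Lemma 1 below gives signed approximate solutions with residual of order $\lambda^h$ and norm of order $\lambda^{h-1}$, up to logarithms, as $\lambda\to0$. Regularization selects a point on this trade-off.

## 3 Estimation with Signed Importance Weights

We use a series version of ReTaSA. Put $\ell=\log n$ and $J=\lceil\ell^2\rceil$, and let $\mathcal P_J$ be the polynomials in $y$ of degree at most $J$. Choose orthonormal functions $\psi_1,\dots,\psi_d\in L^2(\mu)$. Let $\Pi$ be the projection onto their span and $\kappa(\mathbf x,\mathbf x')=\sum_j\psi_j(\mathbf x)\psi_j(\mathbf x')$ its kernel. Set
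$$\widehat T\varphi=\frac1n\sum_{i\le n}\varphi(y_i)\kappa(\cdot,\mathbf x_i),\qquad \widehat q=\frac1m\sum_{i>n}\kappa(\cdot,\mathbf x_i).$$
Let $\widehat P$ be the projection onto $\widehat T(\mathcal P_J)$, and write $\operatorname{res}(\omega)=\|\widehat T\omega-\widehat P\widehat q\|$. The regularized weight is
$$\widehat\omega_\alpha=\operatorname*{argmin}_{\omega\in\mathcal P_J}\ \operatorname{res}(\omega)^2+\alpha\|\omega\|^2. \tag{3}$$
It solves a linear system with $J+1$ unknowns.

We choose $\alpha$ by the discrepancy principle (Morozov, 1966), with a floor. Let $\widehat\alpha$ be the largest $\alpha\in[d/n,1]$ such that $\operatorname{res}(\widehat\omega_\alpha)\le\ell^5/\sqrt m$. If there is none, let $\widehat\alpha=d/n$. With $\widehat\omega=\widehat\omega_{\widehat\alpha}$, the predictor is the weighted smoother
$$\widehat f(\mathbf x)=\frac{\sum_{i\le n}\widehat\omega(y_i)\,y_i\,\kappa(\mathbf x,\mathbf x_i)}{\sum_{i\le n}\widehat\omega(y_i)\,\kappa(\mathbf x,\mathbf x_i)}, \tag{4}$$
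truncated to $[-\ell,\ell]$ and set to zero where the denominator vanishes. The weights themselves are never clipped. The procedure uses none of $D$, $I$, $h$ and $\mathcal R$.

## 4 Theoretical Analysis

Fix $M\ge2$. Positive constants $c,C$ depend only on $D,I,M$, and on $\theta$ and the feature dimension $p$ where these appear. We write $\lessapprox$ for an inequality up to a factor $C\log^Cn$. Proofs are in the appendices.

**Assumption 1.** $M^{-1}\le p_s(y)\le M$ on $S$, and $M^{-1}\le k_y(\mathbf x)\le M$ for all $y\in I$ and all $\mathbf x$.

**Assumption 2.** For some $Z:I\to[M^{-1},M]$, the map $y\mapsto Z(y)k_y$ extends to a holomorphic map $D\to L^2(\mu)$ with norm at most $M$.

**Remark 1.** The basic case is $Z\equiv1$. Allowing an unknown $Z$ covers channels whose normalizing constant has complex zeros.

**Assumption 3.** $d\le n$ and $\sup_{y\in S}\|k_y-\Pi k_y\|^2\le Md/n$.

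**Remark 2.** This assumption concerns only the source. Suppose $\mathbf x\in[0,1]^p$ and the $\psi_j$ are polynomials. If the $k_y$ have $\gamma$ bounded derivatives, then $d\asymp n^{p/(2\gamma+p)}$ suffices. If they are uniformly analytic in $\mathbf x$, then degree $J$ suffices and $d\le C\ell^{2p}$.

**Theorem 1 (Adaptation implies extrapolation).** *Let Assumptions 1–3 hold and put $N=\lfloor\min(n/d,\ m^{1/h})\rfloor$. For every law $\pi_t$ on $I$, with probability at least $1-C/\ell^2$,*
$$\mathcal E(\widehat f)\le C\ell^{14}\,N^{1-h}\,\mathcal R(N).$$

**Remark 3.** Kim et al. assume that the weight lies in a regularity space of index $\beta>0$. The trade-off in Lemma 1 corresponds to the negative index $\beta=h-1$. The proof therefore does not show that $\widehat\omega$ converges. It shows that two large weights which nearly solve (2) predict almost alike. Otherwise their difference, scaled down, would be an in-support shift that is hard to detect and yet changes the predictor, which would contradict the value of $\mathcal R(N)$.

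Completeness on the whole of $I$ follows from the same argument, with no smoothness in $\mathbf x$.

**Corollary 1 (Identification).** *Let Assumptions 1–2 hold, and suppose $\mathcal R(N)=O(N^{-\theta})$ with $\theta+h>1$. Then $K$ is injective on signed measures on $I$, and the source law and $q$ determine $\pi_t$.*

To state the converse, let $\mu$ be Lebesgue measure on $[0,1]^p$. For $\theta\in(0,1)$, let $\mathcal M_\theta$ consist of the models $(p_s,k,\pi_t)$ that satisfy Assumptions 1–2 and the following two conditions:

- $\mathcal R(N)\le M(\log N/N)^\theta$ for all $N\ge2$.
- For every $j$ and every $y\in S$, $k_y$ is within $Me^{-j/M}$ in $L^2(\mu)$ of a polynomial of degree at most $j$.

**Theorem 2 (Sharp rate and threshold).** *Fix $D,I,\theta,p$, let $M$ be large enough, and put $N=\min(n,m^{1/h})$.*

*(a) Suppose $\theta+h\ge1$. If the $\psi_j$ span the polynomials of degree at most $J$, then uniformly over $\mathcal M_\theta$, with probability at least $1-C/\ell^2$,*
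$$\mathcal E(\widehat f)\lessapprox N^{-(\theta+h-1)}.$$
*Conversely, for $N\ge C$, every estimator $\tilde f$ satisfies*
$$\sup_{\mathcal M_\theta}\ \mathbb P\Big\{\mathcal E(\tilde f)\ge N^{-(\theta+h-1)}/\log^CN\Big\}\ge\frac14 .$$

*(b) Suppose $\theta+h<1$. Then $\mathcal M_\theta$ contains two models with the same source law and the same $q$ but different target regression functions.*

**Remark 4.** For $D=E_R$, the threshold is at $|y|=(R^\theta+R^{-\theta})/2$. Strictly inside this range, the estimator (4) converges at the minimax polynomial rate. Beyond it, even infinite samples can be insufficient. The lower bounds also hold for estimators that know $D,I,\theta$ and $p_s$.

Theorem 2 is a worst-case statement, and a given channel may allow extrapolation further out. To describe a single channel, define its modulus of continuity, in the spirit of Donoho & Liu (1991):
$$\Omega(\epsilon)=\sup\{\|K(y\delta)\|:\ \delta\text{ a signed measure on }I,\ |\delta|\le1,\ \|K\delta\|\le\epsilon\}.$$

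**Theorem 3 (The rate at each channel).** *Let Assumptions 1–3 hold with $Z\equiv1$, and put $\epsilon_d=\max\{(d/n)^{h/2},m^{-1/2}\}$.*

*(a) Given $D$ and $I$, one can compute signed weights for which the predictor (4) has $\mathcal E\lessapprox\Omega(\epsilon_d)^2$ with probability at least $1-C/\ell^2$.*

*(b) There are laws $\pi_0,\pi_1$ on $I$ and a channel $k'$ such that every estimator has $\mathcal E\ge c\,\Omega(\epsilon_1)^2$ with probability at least $1/4$ under one of $(p_s,k,\pi_0)$ and $(p_s,k',\pi_1)$. The channel $k'$ satisfies the same assumptions with constant $2M$, and $\sup_{y\in I}\|k'_y-k_y\|\le\epsilon_1$.*

**Remark 5.** When $d$ is polylogarithmic, the two bounds match up to logarithms. At every such channel, $n$ source observations limit the accuracy just as $n^h$ testing observations do. If $K$ is injective on $I$, weak compactness gives $\Omega(\epsilon)\to0$ as $\epsilon\to0$, so signed reweighting is consistent.

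## 5 An Example: Unknown Exponential Families

On $[0,1]^p$, consider
$$k_y(\mathbf x)=Z(y)^{-1}\exp\{b(\mathbf x)+g(y)^{\mathsf T}t(\mathbf x)\}.$$
Assume that $b$ and $t=(t_1,\dots,t_r)$ are real-analytic near the cube, and that the Jacobian of $t$ has rank $r$ somewhere. Assume that $g$ is real on $I$, is bounded and holomorphic on $D$, and satisfies $y=Q(g(y))$ for some polynomial $Q$. None of $b,t,g,Q$ is known.

The case $g(y)=y$ includes Gaussian features whose mean is linear and nonconstant in $y$, truncated to the cube. It also includes their images under unknown analytic diffeomorphisms of the cube.

**Corollary 2.** *Let $p_s$ satisfy Assumption 1 and let $\widehat f$ be as in Theorem 2(a). For every $\varepsilon>0$, with probability tending to one as $n\to\infty$,*
$$\mathcal E(\widehat f)\lessapprox\min(n^h,m)^{-1+\varepsilon}.$$
*If $g$ is entire, then $\mathcal E(\widehat f)\lessapprox\min(n,m)^{-1+\varepsilon}$ for every compactly supported $\pi_t$. Constants here depend on the model and on $\varepsilon$.*

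Thus a sample with responses in $[-1,1]$, reweighted by (3), learns to predict responses in $[5,6]$ at an asymptotically near-parametric rate.

## 6 Discussions

For analytic channels, overlap can be replaced by the ability to adapt within the source support. Negative weights are essential to this. If $\pi_t$ is supported on $[2,3]$, the regression function of every nonnegatively reweighted source law has excess risk at least one.

The results have limits. Analyticity beyond $S$ cannot be checked from source data. The constants grow with the distance of extrapolation, the logarithmic factors are not optimized, and we report no experiments. Under finite smoothness in $\mathbf x$, Theorem 1 still gives polynomial rates when $\theta+h>1$, but we do not claim that its dependence on $d$ is optimal.

## A Preliminaries

**Chebyshev expansions.** Let $\tau_j$ be the $j$th Chebyshev polynomial composed with $u$. Then $|\tau_j|\le1$ on $S$, $|\tau_j|\le r^j$ on $D_r$, and $\tau_j(y_*)\ge\rho^j/2$. There are real signed measures $\sigma_j$ on $S$, with $|\sigma_j|\le2$, such that every bounded holomorphic $G$ on $D_r$ satisfies
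$$G=\sum_{j\ge0}\sigma_j(G)\tau_j,\qquad \|\sigma_j(G)\|\le2r^{-j}\sup_{D_r}\|G\|. \tag{5}$$
See Trefethen (2013, Theorems 3.1 and 8.1). The Hilbert-valued case follows by taking inner products. We often use $\rho=R^{1-h}$.

**Polynomial approximation.** Let $L_j$ be the orthonormal Legendre polynomials on $S$. Expanding in them gives $\|P\|_\infty\le(J+1)\|P\|$ for $P\in\mathcal P_J$.

Integrating $Z(y)k_y$ over $\mu$ shows that $Z$ extends holomorphically to $D$ with $|Z|\le M$. By Cauchy's estimate, $|Z|\ge1/(2M)$ on a fixed neighborhood of $I$. So $k$ is bounded and holomorphic there. Truncating its ordinary Chebyshev series gives the following fact.

> **(P)** On $S$, both $k_y$ and $yk_y$ are uniformly within $Ce^{-cj}$ of polynomials in $y$ of degree $j$ with coefficients in $L^2(\mu)$.

**Two-point bound.** Suppose that the data laws of two models have Kullback–Leibler divergence at most $1/2$, and that their regression functions are at distance $2w$ in $L^2(\mu)$. Then under one of the models, any estimator has $L^2(\mu)$ error at least $w$ with probability at least $1/4$ (Tsybakov, 2009, Chapter 2). For densities bounded below, the divergence per observation is at most a constant times their squared $L^2$ distance.

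**Lemma 1 (Signed weights).** *Let Assumptions 1–2 hold, let $\pi$ be a signed measure on $I$ with $|\pi|\le1$, and let $n^{-1/2}\le\lambda\le1$. There is $\omega_\pi\in\mathcal P_J$ with*
$$\|\omega_\pi\|\le C\ell^2\lambda^{h-1},\qquad \|T\omega_\pi-K\pi\|+\|T(y\omega_\pi)-K(y\pi)\|\le C\lambda^h.$$

*Proof.* Put $j_0=\lceil\log(1/\lambda)/\log R\rceil$ and define a measure on $S$ by
$$\nu_\pi=Z\sum_{j\le j_0}\pi(\tau_j/Z)\,\sigma_j .$$
Then $|\nu_\pi|\le C\rho^{j_0}\le C\lambda^{h-1}$. For $G=Zk$ and for $G=yZk$, (5) gives
$$\|\pi(G/Z)-\nu_\pi(G/Z)\|=\Big\|\sum_{j>j_0}\pi(\tau_j/Z)\sigma_j(G)\Big\|\le C(\rho/R)^{j_0}\le C\lambda^h.$$
Define $\omega_\pi\in\mathcal P_J$ by $\int P\omega_\pi p_s\,dy=\nu_\pi(P)$ for all $P\in\mathcal P_J$. Taking $P=\omega_\pi$ gives $\|\omega_\pi\|\le M(J+1)|\nu_\pi|$. By (P), replacing $\nu_\pi$ with $\omega_\pi p_s$ changes the integrals of $k_y$ and $yk_y$ by at most $Ce^{-cJ}\ell^2\lambda^{h-1}\le C\lambda^h$. ∎

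**Lemma 2 (In-support risk and stability).** *Let Assumptions 1–2 hold.*

*(a) For every $N\ge1$ we have $\mathcal R(N)\ge c/N$, and every bounded $\varphi$ on $S$ satisfies*
$$\|T(y\varphi)\|\le C\sqrt{\mathcal R(N)}\,\big(\|\varphi\|_\infty+\sqrt N\,\|T\varphi\|\big).$$

*(b) Let $\theta\in(0,1)$. Suppose that*
$$\|K(y\nu)\|\le C_0\|K\nu\|^\theta\quad\text{for all signed }\nu\text{ on }S\text{ with }|\nu|\le1. \tag{6}$$
*Then $\mathcal R(N)\le C(\log N/N)^\theta$ for $N\ge2$, where $C$ also depends on $C_0$.*

*Proof.* (a) Suppose first that $\mathbb E_s\varphi=0$, $\|\varphi\|_\infty\le1/2$ and $\|T\varphi\|^2\le1/(2MN)$. The weights $1$ and $1+\varphi$ are admissible in Definition 2, and their $N$-sample laws have divergence at most $1/2$. Hence
$$\|f_{(1+\varphi)p_s}-f_{p_s}\|^2\le C\mathcal R(N). \tag{7}$$
For $\varphi=c(y-\mathbb E_sy)/\sqrt N$, the numerator in (1) is $cN^{-1/2}(T1)\operatorname{Var}_s(y\mid\mathbf x)$. This conditional variance is bounded below, because $p_s(y\mid\mathbf x)\le M^3$. So $\mathcal R(N)\ge c/N$.

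For any $\varphi$ as above, (1) and (7) now give $\|T(y\varphi)\|\le C\sqrt{\mathcal R(N)}$. A general centered $\varphi$ reduces to this case after division by $2\|\varphi\|_\infty+\sqrt{2MN}\|T\varphi\|$. Finally, $|\mathbb E_s\varphi|=|\int T\varphi\,d\mu|\le\|T\varphi\|$. So centering changes each norm in the claim by at most $C\|T\varphi\|$, which the right side absorbs.

(b) By (P), all $k_y$ with $y\in S$ are within $C/N$ of a known subspace of dimension at most $C\log N$. The empirical projection estimator $\check q$ on this subspace has $\mathbb E\|\check q-q\|^2\le C\log N/N$. Choose an admissible $\check\omega$ that minimizes $\|T\check\omega-\check q\|$ to within $1/N$. Then $\delta=(\check\omega-\omega)p_s$ satisfies $|\delta|\le1$ and $\|K\delta\|\le2\|\check q-q\|+1/N$. By (1) and (6), $\mathcal E(f_{\check\omega p_s})\le C\|K\delta\|^{2\theta}$. Jensen's inequality finishes the proof. ∎

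## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 1

We may assume that $n$ is large, since otherwise the probability bound is vacuous.

*Step 1: concentration.* Assumption 1 gives
$$\mathbb E\sum_{j\le J+1}\|(\widehat T-\Pi T)L_j\|^2\le M^2d(J+2)/n.$$
Assumption 3 gives $\|(T-\Pi T)\varphi\|\le C\sqrt{d/n}\,\|\varphi\|$. Given the source sample, $\widehat P$ projects onto a subspace of $\operatorname{span}(\psi_j)$ of dimension at most $J+1$. So $\mathbb E\|\widehat P(\widehat q-q)\|^2\le M(J+1)/m$. By Markov's inequality, with probability at least $1-C/\ell^2$,
$$\|(\widehat T-T)\varphi\|\le C\ell^2\sqrt{d/n}\,\|\varphi\|\ \text{ for all }\varphi\in\mathcal P_{J+1},\qquad \|\widehat P(\widehat q-q)\|\le\ell^2/\sqrt m. \tag{8}$$

Work on this event and put $\lambda=N^{-1/2}$. Then $\sqrt{d/n}\le\lambda$ and $m^{-1/2}\le\lambda^h$. Let $\omega^\circ=\omega_{\pi_t}$ be the weight from Lemma 1. We have
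$$\operatorname{res}(\omega^\circ)\le\|\widehat T\omega^\circ-q\|+\|\widehat P(\widehat q-q)\|\le C\ell^4\lambda^h. \tag{9}$$

*Step 2: the selected weight.* We claim that
$$\operatorname{res}(\widehat\omega)\le C\ell^5\lambda^h,\qquad\|\widehat\omega\|\le C\ell^4\lambda^{h-1}. \tag{10}$$
Optimality in (3) gives
$$\operatorname{res}(\widehat\omega)^2+\widehat\alpha\|\widehat\omega\|^2\le\operatorname{res}(\omega^\circ)^2+\widehat\alpha\|\omega^\circ\|^2. \tag{11}$$
Either $\operatorname{res}(\widehat\omega)\le\ell^5/\sqrt m$, or $\widehat\alpha=d/n\le\lambda^2$ and we use (9) and (11). Both cases give the first bound in (10).

If $\widehat\alpha\ge\lambda^2/2$, the second bound follows from (9) and (11). Otherwise $n/d>2N$, which forces $m^{1/h}<2N$. Then (9) gives $\operatorname{res}(\omega^\circ)\le\ell^5/\sqrt m$. Since $\widehat\alpha<1$, continuity in $\alpha$ and the definition of $\widehat\alpha$ give $\operatorname{res}(\widehat\omega)\ge\ell^5/\sqrt m$. So (11) yields $\|\widehat\omega\|\le\|\omega^\circ\|$. This proves (10).

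*Step 3: comparison with an in-support shift.* By (8)–(10), the polynomial $\varphi=\widehat\omega-\omega^\circ$ satisfies
$$\|\varphi\|_\infty\le C\ell^6\lambda^{h-1},\qquad\|T\varphi\|\le C\ell^6\lambda^h.$$
Lemma 2(a) gives $\|T(y\varphi)\|\le C\ell^6\lambda^{h-1}\sqrt{\mathcal R(N)}$, and also $\lambda\le C\sqrt{\mathcal R(N)}$. Define the errors
$$e_0=\widehat T\widehat\omega-q,\qquad e_1=\widehat T(y\widehat\omega)-K(y\pi_t).$$
Combining these bounds with Lemma 1 and (8), we obtain
$$\|e_0\|+\|e_1\|\le C\ell^6\lambda^{h-1}\sqrt{\mathcal R(N)}.$$

*Step 4: the ratio.* Where $|e_0|\le q/2$, the untruncated ratio (4) differs from $f_{\pi_t}$ by $(e_1-f_{\pi_t}e_0)/(q+e_0)$. Truncation cannot increase this error, since $I\subset[-\ell,\ell]$. Elsewhere, $|\widehat f-f_{\pi_t}|\le2\ell\le4M\ell|e_0|$. Hence
$$\mathcal E(\widehat f)\le C\ell^2(\|e_0\|+\|e_1\|)^2. \tag{12}$$
Since $\lambda^{2h-2}=N^{1-h}$, the theorem follows. ∎

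The upper bound in Theorem 2(a) is the case $d\le C\ell^{2p}$.

### B.2 Proof of Corollary 1

Let $K\delta=0$ with $|\delta|\le1$. Apply Lemma 1 to $\delta$ with $n=N$ and $\lambda=N^{-1/2}$. Then $\|T\omega_\delta\|\le C\lambda^h$, and Lemma 2(a) gives
$$\|K(y\delta)\|^2\le C(\log N)^8N^{1-h}\mathcal R(N)\to0.$$
So $K(y\delta)=0$. By induction and rescaling, $K(y^j\delta)=0$ for all $j$. Integrating over $\mu$ shows that every moment of $\delta$ vanishes, so $\delta=0$. Finally, the source law determines $k$ on $S$, and hence on $I$ by analyticity. ∎

### B.3 Proof of Theorem 3(a)

Scaling gives $\Omega(w\epsilon)\le w\,\Omega(\epsilon)$ for $w\ge1$. Multiples of $[1]$ give $\Omega(\epsilon)\ge c\epsilon$ for $\epsilon\le1$.

Take $\lambda=\sqrt{d/n}$. Since $Z\equiv1$, the measures $\nu_\pi$ of Lemma 1 are known. For each law $\pi$ on $I$, define $\widehat\omega_\pi\in\mathcal P_J$ by
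$$\frac1n\sum_{i\le n}\widehat\omega_\pi(y_i)P(y_i)=\nu_\pi(P)\quad\text{for all }P\in\mathcal P_J.$$
The population Gram matrix of $L_0,\dots,L_J$ has eigenvalues at least $1/M$. Its empirical version has expected squared Frobenius error at most $C\ell^6/n$. So with probability at least $1-C/\ell^2$, simultaneously for all $\pi$,
$$\|\widehat\omega_\pi-\omega_\pi\|\le C\ell^4n^{-1/2}\|\omega_\pi\|\lessapprox\lambda^h.$$
Together with (8) and Lemma 1, this gives
$$\|\widehat T\widehat\omega_\pi-K\pi\|+\|\widehat T(y\widehat\omega_\pi)-K(y\pi)\|\lessapprox\lambda^h.$$

Let $\widehat\pi$ minimize $\operatorname{res}(\widehat\omega_\pi)$. This is a convex problem in the finitely many moments $\pi(\tau_j)$, $j\le j_0$. Use the weight $\widehat\omega_{\widehat\pi}$ in (4). We have $\operatorname{res}(\widehat\omega_{\widehat\pi})\le\operatorname{res}(\widehat\omega_{\pi_t})\lessapprox\epsilon_d$. So $\|K(\widehat\pi-\pi_t)\|\lessapprox\epsilon_d$, and therefore $\|K(y(\widehat\pi-\pi_t))\|\lessapprox\Omega(\epsilon_d)$. Now apply (12). ∎

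### B.4 Proof of Corollary 2

Assumptions 1–3 hold for suitable $M$ and large $n$. We verify (6) for every $\theta<1$. For $\nu$ on $S$ with $|\nu|\le1$, put
$$G(w)=\int e^{g(y)^{\mathsf T}w}Z(y)^{-1}\nu(dy),\qquad w\in\mathbb C^r.$$
As in Tweedie's formula (Efron, 2011),
$$K\nu=e^b\,G\circ t,\qquad K(y\nu)=e^b\,(Q(\partial)G)\circ t.$$
Suppose $\|K\nu\|\le\epsilon$, where we may assume $0<\epsilon<1$. By the rank condition, the law of $t(\mathbf x)$ under $\mu$ dominates a multiple of Lebesgue measure on some cube $U$. So $\|G\|_{L^2(U)}\le C\epsilon$.

Fix an open complex ball $U'$ containing the range of $t$. On $U'$, the Taylor polynomial of $G$ of degree $j$ has error at most $C^{j+1}/j!$. Expansion in the Legendre basis of $U$ shows that any polynomial of degree $j$ is bounded on $U'$ by $C^{j+1}$ times its $L^2(U)$ norm. Therefore, for some $C_1>1$,
$$\sup_{U'}|G|\le C_1^{j+1}(\epsilon+1/j!).$$
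Taking $j=\lceil(1-\theta)\log(1/\epsilon)/\log C_1\rceil$ bounds the right side by $C\epsilon^\theta$. Cauchy's estimate gives (6).

Now apply Lemma 2(b) and Theorem 1 with $\theta$ close to one. If $g$ is entire, take $D=E_R$ with $R$ large, so that $h$ is also close to one. ∎

## C Proofs of the Lower Bounds

Let $\delta$ be a signed measure on $I$ with $\delta(1)=0$ and $|\delta|\le1/2$, and let $\delta_\pm$ be its positive and negative parts. We associate with it the laws
$$\pi_1=\delta_++(1-|\delta|/2)[y_*],\qquad\pi_0=\delta_-+(1-|\delta|/2)[y_*]. \tag{13}$$
Then $\pi_1-\pi_0=\delta$. Each law has mass at least $3/4$ at $y_*$, so
$$\rho^j/8\le\pi_i(\tau_j)\le\rho^j. \tag{14}$$

### C.1 The lower bounds in Theorem 2

We construct a channel that almost annihilates one measure $\delta$ with mass at $y_*$, yet satisfies (6) for every measure on $S$. Take $p_s=1/2$. Constants in this subsection do not depend on $M$ or on the parameters $a$ and $\lambda$ below.

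*Step 1: the hidden measure.* Put $B=2\sup_D|z|$ and $v(y)=y/B$, so that $|v|\le1/2$ on $D$. Fix $a\in(0,1/e]$. Let $s\ge1$ be the least integer with $a^{\theta^{s-1}}\ge1/e$, and put $a_i=a^{\theta^{s-1-i}}$ for $0\le i<s$. Then
$$a_0\ge1/e,\qquad a_i=a_{i+1}^\theta,\qquad a_{s-1}=a,\qquad s\le2+C\log\log(1/a).$$
Define
$$\delta=\zeta\Big([y_*]-\sum_{i<s}L_i(y_*)L_i(y)\mathbf 1_S(y)\,dy\Big),\qquad\Delta=\delta(v^s),$$
where $\zeta=C^{-s}$ and $C$ is large enough that $|\delta|\le1/2$. This measure annihilates polynomials of degree less than $s$. Applying it to the monic multiple of $L_s$, whose zeros lie in $S$, gives $\Delta\ge\zeta\{(y_*-1)/B\}^s$. Thus
$$\Delta\le1,\qquad \zeta^{-1}+\Delta^{-1}\le C\log^C(1/a),\qquad \delta(\tau_j)\ge\zeta\rho^j/2-1,\qquad|\delta(\tau_j)|\le\rho^j. \tag{15}$$
Let $\pi_0,\pi_1$ be given by (13).

*Step 2: the channels.* For $g$ bounded and holomorphic on $D$, put
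$$\|g\|_a=\max\Big\{\sup_D|g|,\ a^{-1}\sup_{D_\rho}|g|\Big\},\qquad w_j=\min(R^{-j},a\rho^{-j}).$$
Then $\|yg\|_a\le B\|g\|_a$, and (5) gives $|\sigma_j(g)|\le2w_j\|g\|_a$. For $j\ge0$, define
$$g_j=\frac{w_j}{(j+1)^2}\big\{\Delta\tau_j-\delta(\tau_j)v^s\big\}.$$
These functions satisfy $\delta(g_j)=0$, $\|g_j\|_a\le2/(j+1)^2$ and $\sup_I|g_j|\le2R^{-hj}$.

We need one more function $g_*$. For part (b), take $g_*=0$. For part (a), let $\lambda=R^{-j_*}$ with $j_*$ a large integer, assume $\lambda^h\le a$, and let $g_*$ be either of
$$g_*^{(i)}=\lambda^h\,\tau_{j_*}/\pi_i(\tau_{j_*}),\qquad i=0,1.$$
By (15), $\zeta\rho^{j_*}\ge4$ for small $\lambda$. So (14) and (15) give
$$\|g_*\|_a\le8,\qquad\sup_I|g_*|\le8\lambda^h,\qquad\sup_S|g_*|\le8\lambda,\qquad\delta(g_*)\ge\zeta\lambda^h/4. \tag{16}$$

List these functions as $G_1=g_*$, $G_{2i}=a_iv^i$ for $1\le i<s$, and $G_{2j+3}=g_j$ for $j\ge0$. All other $G_l$ are zero. Let $\phi_l$ be the orthonormal Legendre polynomials on $[0,1]$, and set
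$$k_y(\mathbf x)=1+\eta\sum_{l\ge1}G_l(y)\phi_l(x_1).$$
We have $\sum_l\sup_D|G_l|\le C$, $\sup_I|G_l|\le Ce^{-cl}$ and $\|\phi_l\|_\infty=\sqrt{2l+1}$. So for a small constant $\eta$, each $k_y$ with $y\in I$ is a density with values in $[1/2,3/2]$. Assumption 2 with $Z\equiv1$, and the approximation condition in $\mathbf x$, hold with uniform constants.

*Step 3: in-support stability.* We prove (6) with a uniform constant. Let $\nu$ be supported on $S$, with $|\nu|\le1$ and $\|K\nu\|\le\epsilon$, where $0<\epsilon\le2$. By orthonormality, $|\nu(1)|$ and all $|\nu(G_l)|$ are at most $C\epsilon$. Also
$$\|K(y\nu)\|\le C\sum_{i\le s-2}a_i|\nu(v^{i+1})|+CV,\qquad V=a|\nu(v^s)|+|\nu(yg_*)|+\sum_j|\nu(yg_j)|.$$
For $0\le i\le s-2$,
$$a_i|\nu(v^{i+1})|=\big(a_{i+1}|\nu(v^{i+1})|\big)^\theta|\nu(v^{i+1})|^{1-\theta}\le C\epsilon^\theta2^{-i(1-\theta)}.$$
So it remains to show $V\le C\epsilon^\theta$. Since $V\le Ca$ always holds, we may assume $\epsilon<a$.

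Write $\preceq$ for an inequality up to a factor $C\log^C(1/\epsilon)$. By (15), $\zeta^{-1}+\Delta^{-1}\preceq1$. Put
$$\xi=\nu(v^s)/\Delta,\qquad\nu'=\nu-\xi\delta,$$
and note that $|\xi|\le1/\Delta$. The definition of $g_j$ gives $\nu(g_j)=w_j\Delta\,\nu'(\tau_j)/(j+1)^2$. Together with the trivial bound $|\nu'(\tau_j)|\le2\rho^j/\Delta$, this shows
$$w_j|\nu'(\tau_j)|\le C\Delta^{-1}\min\{(j+1)^2\epsilon,\ R^{-hj}\}.$$
Summing over $j$ and using (5), we get
$$\sum_jw_j|\nu'(\tau_j)|\preceq\epsilon,\qquad|\nu'(g)|\preceq\epsilon\|g\|_a\ \text{ for all }g. \tag{17}$$
Moreover, $|\delta(g)|\le a\|g\|_a$. Substituting $\nu=\nu'+\xi\delta$ in $V$ and using $\theta<1$ gives
$$V\le C\epsilon^\theta+Ca|\xi|.$$

We bound $\xi$ in two ways. First, $\xi\delta(\tau_j)=\nu(\tau_j)-\nu'(\tau_j)$, and $|\nu(\tau_j)|\le1$ because $\nu$ is supported on $S$. By (15) and (17),
$$|\xi|\,\zeta\rho^j/2\le|\xi|+1+|\nu'(\tau_j)|\preceq1+\epsilon/w_j.$$
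So $a|\xi|\preceq a\rho^{-j}+\epsilon+a\epsilon(R/\rho)^j$, and we take $j=\lceil\log(1/\epsilon)/\log R\rceil$. Second, in part (a), $\xi\delta(g_*)=\nu(g_*)-\nu'(g_*)$, so (16) and (17) give $|\xi|\preceq\epsilon\lambda^{-h}$. Thus there is a constant $A\ge1$, independent of $a$ and $\lambda$, such that
$$a|\xi|\le C(\epsilon+a\epsilon^{1-h})\log^A(1/\epsilon)\quad\text{in both parts}, \tag{18}$$
$$a|\xi|\le Ca\lambda^{-h}\epsilon\log^A(1/\epsilon)\quad\text{in part (a)}. \tag{19}$$

For part (b), choose $a=1/e$. Since $1-h>\theta$, (18) gives $a|\xi|\le C\epsilon^\theta$.

For part (a), choose
$$a=\lambda^{\theta+h-1}/\log^A(1/\lambda).$$
For small $\lambda$ this satisfies $\lambda^h\le a<1/e$. If $\epsilon\ge\lambda$, then (18) gives $a|\xi|\le C\epsilon^\theta$, because $\theta+h\ge1$. If $\epsilon<\lambda$, then (19) gives
$$a|\xi|\le C\epsilon^\theta\Big(\frac\epsilon\lambda\Big)^{1-\theta}\Big(\frac{\log(1/\epsilon)}{\log(1/\lambda)}\Big)^A\le C\epsilon^\theta.$$
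This proves (6). By Lemma 2(b), all the models constructed lie in $\mathcal M_\theta$ once $M$ is large enough.

*Step 4: part (b).* Here $s=1$, and $\delta$ annihilates $1$ and every $G_l$. So $K\pi_0=K\pi_1$. But $\int K(y\delta)\,d\mu=B\Delta>0$, so (1) shows that $f_{\pi_0}\ne f_{\pi_1}$.

*Step 5: part (a).* Let $k^{(i)}$ be the channel built with $g_*^{(i)}$. Choose $j_*$ so that $c_1N^{-1/2}/R\le\lambda\le c_1N^{-1/2}$, where $c_1$ is a small constant.

- If $N=n$, compare $(k^{(0)},\pi_0)$ with $(k^{(1)},\pi_1)$. Their testing feature laws are identical, since $\pi_i(g_*^{(i)})=\lambda^h$ and $\delta$ annihilates every other coordinate. By (16), their source samples have divergence at most $Cn\lambda^2\le1/2$.
- If $N=m^{1/h}$, compare $(k^{(0)},\pi_0)$ with $(k^{(0)},\pi_1)$. Their source laws are identical. By (16), their testing samples have divergence at most $Cm\lambda^{2h}\le1/2$.

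Since $a<1/e$, we have $s\ge2$. Under $k^{(0)}$, the coordinate $G_{2s-2}=av^{s-1}$ gives $\|K(y\delta)\|\ge\eta aB\Delta$, while $\|K\delta\|\le C\lambda^h$. Replacing $k^{(0)}$ by $k^{(1)}$ changes $f_{\pi_1}$ by at most $C\lambda^h$. So by (1), in either comparison the regression functions are at distance at least
$$ca\Delta-C\lambda^h\ge\lambda^{\theta+h-1}/\log^C(1/\lambda)$$
for small $\lambda$, where we used $\theta<1$. The two-point bound completes the proof. ∎

### C.2 Proof of Theorem 3(b)

Write $\epsilon=\epsilon_1$. Let $C_1$ be a large constant and $c_1$ a small one.

If $\Omega(\epsilon)\ge C_1\epsilon$, choose $\delta^0$ admissible in the definition of $\Omega(\epsilon)$ with $\|K(y\delta^0)\|\ge\Omega(\epsilon)/2$, and put $\delta=c_1(\delta^0-\delta^0(1)[0])$. Otherwise put $\delta=c_1\epsilon([1]-[0])$. Since $|\delta^0(1)|\le\|K\delta^0\|$, in both cases
$$\delta(1)=0,\qquad|\delta|\le2c_1,\qquad\|K\delta\|\le Cc_1\epsilon.$$
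Let $\pi_0,\pi_1$ be given by (13).

*Case $\epsilon=m^{-1/2}$.* Take $k'=k$. The divergence between the data laws is at most $1/2$. If $\Omega(\epsilon)\ge C_1\epsilon$, then (1) separates the regression functions by $c\,\Omega(\epsilon)$. Otherwise, replace $\pi_0,\pi_1$ by the pair that proves $\mathcal R(m)\ge c/m$ in Lemma 2(a). That pair is separated by $c\epsilon\ge c\,\Omega(\epsilon)/C_1$.

*Case $\epsilon=n^{-h/2}$.* Choose $j$ with $R^{-j}\asymp n^{-1/2}$, and put
$$\beta=\tau_j/\pi_1(\tau_j),\qquad k'_y=k_y-\beta(y)K\delta.$$
By (14), the perturbation has norm at most $Cc_1n^{-1/2}$ on $S$, at most $Cc_1\epsilon$ on $I$, and at most $Cc_1$ on $D$. It integrates to zero, and it is pointwise at most $Cc_1$ in absolute value for $y\in I$. So $k'$ has the stated properties, and the source samples have divergence at most $1/2$.

The testing feature laws coincide, since $K'\pi_1=K\pi_1-K\delta=K\pi_0$. The regression functions differ by
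$$\frac{K(y\delta)-\pi_1(y\beta)K\delta}{K\pi_0},\qquad\text{where }|\pi_1(y\beta)|\le C.$$
If $\Omega(\epsilon)\ge C_1\epsilon$, the numerator has norm at least $c_1\Omega(\epsilon)/4$. Otherwise its integral over $\mu$ is $\delta(y)=c_1\epsilon\ge c_1\Omega(\epsilon)/C_1$.

In all cases the separation is at least $c\,\Omega(\epsilon)$, and the two-point bound applies. ∎
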